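# Exact feasibility guarantees force blind constraint removal in linear min–max scenario programs with three or more variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Scenario approach theory; Sampling-and-discarding; Distribution-free guarantees; Tolerance regions

## Abstract

The violation probability of a fully-supported scenario program has a law that does not depend on the distribution of the uncertainty. We determine all the ways of discarding constraints that preserve this property, for one-sided and two-sided linear min–max programs with $d\ge3$ decision variables. Suppose that, on some interval of violation levels, the confidence of a removal scheme is the same for all scenario distributions that have a density and keep the chance-constrained program bounded at those levels. We prove that the scheme is then *blind*: averaged over the order of the scenarios, the probability of returning a candidate solution depends only on the number of scenarios it violates. In particular, equality in the beta bound for $r$ discarded scenarios forces a uniform choice among the candidates that violate exactly $r$ scenarios. Moreover, at any given violation probability, the decision of an exact scheme is distributed as that of a program with only $d$ scenarios. The classification fails for $d=2$.

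## 1. Introduction

The scenario approach replaces an uncertain constraint by finitely many sampled ones and certifies the solution against unseen samples. Its central result is an equality. For fully-supported convex programs, the violation probability of the solution has a beta law, whatever the distribution of the scenarios (Campi & Garatti, 2008). Discarding some scenarios lowers the cost, and Calafiore (2010) and Campi and Garatti (2011) bound the resulting violation probability for general removal rules. Their bound carries a combinatorial factor, and the equality is lost.

Several papers have sought to recover it. Romao et al. (2022) eliminate the factor for a cascade that removes entire support sets, and obtain equality on a subclass of fully-supported programs. Romao et al. (2021) allow any number of discarded scenarios under a structural assumption. Romao et al. (2023), the starting point of this paper, drop that assumption at the price of rounding the number up to a multiple of the dimension. They trace the loss to the way support scenarios are exchanged when one of them is removed. Calafiore (2026a, 2026b) gives general sufficient conditions for exact laws and sharp worst-case bounds, with applications to discarding. Cannon (2017) obtains tight bounds by selecting scenarios at random. These results analyze particular schemes or give sufficient conditions. They leave open which removal schemes have a distribution-free law, and whether any of them can use the data to find a cheap decision.

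We answer both questions for one-sided and two-sided linear min–max programs with at least three variables, when the scenario distribution may have any density. The scheme may be randomized, may depend on the order of the scenarios, and may discard any number of them. Its law need not be beta, and need only be distribution-free on one arbitrarily short interval. We show that such a scheme treats alike all candidate solutions that violate the same number of scenarios. It therefore has the same relation between cost and risk as the scenario approach without discarding. On these programs, no better removal rule or better analysis can combine an exact guarantee with a gain in cost at equal risk.

The closest converse known to us is one-dimensional. Robbins (1944) showed, under regularity conditions, that order statistics are the only symmetric distribution-free tolerance limits on the line. Fraser and Guttman (1956) gave general criteria for a tolerance region to be distribution-free. Regions of unrestricted shape can be both adaptive and exact (Fraser, 1951; Tukey, 1947). Our result shows that this freedom disappears for solutions of the programs above. It does not restrict schemes that only satisfy an upper bound, or decisions that are recalibrated on held-out data.

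Section 2 sets up the problem, and Section 3 derives the law of blind schemes from known counting arguments. Section 4.1 treats two variables, and Section 4.2 states the main theorem. Section 5 gives its consequences for existing schemes and for the cost. The proof of the main theorem is in the Appendix.

## 2. Background on scenario programs with discarded constraints

Let $x=(\theta,t)\in\mathbb R^n\times\mathbb R$, with $n\ge1$, and let $d=n+1$. Given a sample $S=(\delta_1,\dots,\delta_m)$ of $m\ge d$ independent scenarios with distribution $\mathbb P$, consider

$$
\underset{\theta,\,t}{\text{minimize}}\quad t\qquad\text{subject to}\quad f(\theta,\delta)\le t,\quad \delta\in S\setminus R(S),\tag{1}
$$

where $R(S)$ is the set of discarded scenarios.

**Assumption 1.** The scenarios are $\delta=(u,y)\in\Delta=\mathbb R^n\times\mathbb R$, the distribution $\mathbb P$ has a density, and one of the following holds.

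a. (*One-sided case.*) $f(\theta,\delta)=y-u^\top\theta$. We put $\mathcal X=\mathbb R^d$.

b. (*Two-sided case.*) $f(\theta,\delta)=|y-u^\top\theta|$. We put $\mathcal X=\mathbb R^n\times(0,\infty)$.

Assumption 1 is in force throughout. Case (a) is the scenario version of minimizing the value-at-risk of an affine loss. Case (b) is minimax regression, a standard fully-supported problem (see Garatti et al., 2019).

A *removal scheme* is any measurable, possibly randomized, rule that selects $R(S)$ from the ordered sample. We denote the solution of (1) by $x^\star(S)$, and $\mathbb P^m$ includes the scheme's own randomization. The scheme *fails* if (1) is unbounded in case (a), or has fewer than $d$ scenarios left in case (b).

**Definition 1** (*Violation probability*)**.** The violation probability of $x$ is $V(x)=\mathbb P\{\delta:f(\theta,\delta)>t\}$. On failure we set $V(x^\star(S))=1$.

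Write

$$
N_k=\binom{k+d-1}{k},\qquad \Phi_k(\epsilon)=\sum_{i=0}^{k+d-1}\binom mi\epsilon^i(1-\epsilon)^{m-i}.
$$

For convex programs with unique solutions, Campi and Garatti (2011) bound $\mathbb P^m\{V(x^\star(S))>\epsilon\}$ by $N_r\Phi_r(\epsilon)$ when $r$ scenarios are discarded and violated. For their cascade, with $r$ a multiple of $d$, Romao et al. (2022) prove

$$
\mathbb P^m\{V(x^\star(S))>\epsilon\}\le\Phi_r(\epsilon).\tag{2}
$$

We next describe the possible values of $x^\star(S)$. A *face* of $\delta=(u,y)$ is a pair $p=(\delta,\sigma)$, where $\sigma=1$ in case (a) and $\sigma=\pm1$ in case (b). Its *slope* is $\sigma u$, and we put

$$
\ell_p(x)=\sigma(y-u^\top\theta)-t .
$$

We say that $p$ meets a set if the hyperplane $\{\ell_p=0\}$ does. A point of $\mathcal X$ violates $\delta$ exactly when $\ell_p(x)>0$ for some face of $\delta$, and at most one face of $\delta$ has $\ell_p(x)\ge0$.

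**Definition 2** (*Basis and level*)**.** A set $B$ of $d$ scenarios is a *basis* if one can choose a face of each so that the faces meet at a point $x_B\in\mathcal X$ and the origin is interior to the convex hull of their slopes. We call $x_B$ the *vertex* of $B$. The *level* of $B$ in a sample is the number of scenarios of the sample that $x_B$ violates.

Linear programming duality and Carathéodory's theorem give the following, outside a Lebesgue-null set of samples. Unless the scheme fails, (1) has a unique solution $x_B$, where $B$ is the only basis in $S\setminus R(S)$ whose vertex satisfies all the remaining scenarios. This basis is the support set. Conversely, any basis can be returned by discarding the scenarios it violates. A removal scheme is therefore a rule for selecting a basis.

In case (a), let

$$
\bar\epsilon(\mathbb P)=\inf_{\theta\ne0}\mathbb P\{u^\top\theta\le0\}.
$$

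The chance-constrained program $\min\{t:V(x)\le\epsilon\}$ is bounded for $\epsilon<\bar\epsilon(\mathbb P)$ and unbounded for $\epsilon>\bar\epsilon(\mathbb P)$. We have $\bar\epsilon(\mathbb P)\le1/2$, with equality if the law of $u$ is symmetric. In case (b), let $\bar\epsilon(\mathbb P)=1$.

**Definition 3** (*Exact scheme*)**.** Let $I=[\epsilon_1,\epsilon_2]$, where $0<\epsilon_1<\epsilon_2$, with $\epsilon_2<1/2$ in case (a) and $\epsilon_2<1$ in case (b). Let $\mathcal P_I$ be the set of distributions with a bounded, compactly supported density and $\bar\epsilon(\mathbb P)>\epsilon_2$. A scheme is *exact on $I$* if, for each $\epsilon\in I$, the probability $\mathbb P^m\{V(x^\star(S))>\epsilon\}$ is the same for all $\mathbb P\in\mathcal P_I$.

## 3. Removing scenarios blindly

For $B\in\Delta^d$ and $Y\in\Delta^{m-d}$, let $w(B;Y)$ be the probability that the scheme selects $B$ when the scenarios of $B$ and $Y$ are presented in uniformly random order. We put $w(B;Y)=0$ if $B$ is not a basis. Since the scenarios are exchangeable, $w$ determines the law of $x^\star(S)$ under every $\mathbb P$.

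**Definition 4** (*Blind scheme*)**.** A scheme is *blind*, with weights $c_0,\dots,c_{m-d}$, if $w(B;Y)=c_k$ for almost all $(B,Y)$ such that $B$ is a basis of level $k$.

The results of this section are essentially known. Lemma 1 goes back to Clarkson (1993) and Gärtner and Welzl (2001). Lemma 2 is due to Campi and Garatti (2008) for fully-supported programs; see also Wagner and Welzl (2001). The tightness of random selection is the idea of Cannon (2017). We include short proofs that cover both cases.

**Lemma 1.** *Almost every set of $N$ scenarios has at most $N_k$ bases of level $k$. Equality holds if no deletion of at most $k$ scenarios causes failure.*

**Proof.** Let $h_j$ count the bases of level $j$, and first assume that no such deletion causes failure. Classifying the deletions of $i\le k$ scenarios by the resulting basis gives

$$
\sum_{j=0}^i h_j\binom{N-d-j}{i-j}=\binom Ni .
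$$

The numbers $N_j$ solve this triangular system. To see this, classify the $i$-subsets of $\{1,\dots,N\}$ by how many of their elements precede the $d$th element of the complement. Hence $h_k=N_k$.

For the inequality in case (a), add $k+1$ disjoint generic bases whose values of $y$ are so negative that all existing vertices satisfy them, and apply the equality. In case (b), either $N\ge k+d$ and the equality applies, or $h_k=0$. ∎

Let $\kappa$ be the measure on $\mathcal X$ that describes the solution obtained from only $d$ scenarios:

$$
\kappa(A)=\mathbb P^d\{B\text{ is a basis and }x_B\in A\}.
$$

**Lemma 2.** *For $0\le\epsilon<\bar\epsilon(\mathbb P)$, we have $\kappa\{V\le\epsilon\}=\epsilon^d$.*

**Proof.** Draw $N$ scenarios and let $k=\lfloor\epsilon N\rfloor$. With probability tending to one, no deletion of at most $k$ scenarios causes failure. In case (a) this follows from the uniform law of large numbers for halfspaces. By Lemma 1, the fraction of $d$-subsets that are bases of level at most $k$ is then $\binom{k+d}{d}/\binom Nd$, which tends to $\epsilon^d$.

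The expectation of this fraction is $\int\Pr\{\mathrm{Bin}(N-d,V(x))\le k\}\,\kappa(\mathrm dx)$. It tends to $\kappa\{V\le\epsilon\}$ whenever $\kappa\{V=\epsilon\}=0$. Monotonicity covers the remaining values of $\epsilon$. ∎

**Proposition 3.** *A blind scheme with weights $c_k$ satisfies, for every Borel set $A\subset\mathcal X$,*

$$
\mathbb P^m\{x^\star(S)\in A\}=\int_A q(V(x))\,\kappa(\mathrm dx),\qquad
q(v)=\binom md\sum_{k}c_k\binom{m-d}{k}v^k(1-v)^{m-d-k}.\tag{3}
$$

*Consequently, for every $\epsilon<\bar\epsilon(\mathbb P)$,*

$$
\mathbb P^m\{V(x^\star(S))\le\epsilon\}=\sum_k c_kN_k\bigl(1-\Phi_k(\epsilon)\bigr).\tag{4}
$$

**Proof.** Given a basis $B$, its level is binomial with parameters $m-d$ and $V(x_B)$. This gives (3). For (4), use Lemma 2 and

$$
\binom md\binom{m-d}k\,d\,v^{k+d-1}(1-v)^{m-d-k}=-N_k\Phi_k'(v).\qquad∎$$

For $0\le r\le m-d$, let $U_r$ be the scheme that selects each basis of level $r$ with probability $1/N_r$ and otherwise fails. It is well defined by Lemma 1, and it never fails in case (b). By (4), it attains equality in (2) for all $\epsilon<\bar\epsilon(\mathbb P)$.

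## 4. Removing scenarios by an arbitrary rule

### 4.1. A motivating example

With two decision variables, an exact scheme need not be blind. The slopes are then real numbers. Say that a basis has *type* $(i,j)$ if its vertex violates $i$ faces of positive slope and $j$ faces of negative slope.

**Proposition 4.** *Let $d=2$ and $r=i+j\le m-2$. Almost surely there is at most one basis of type $(i,j)$. The scheme that returns it, and fails if there is none, attains equality in (2) for every $\epsilon<\bar\epsilon(\mathbb P)$.*

**Proof.** Regard each face as the graph of an affine function of $\theta$. The $(i+1)$th largest of the decreasing functions and the $(j+1)$th largest of the increasing ones, when they exist, cross exactly once. A basis has type $(i,j)$ precisely when its vertex is this crossing.

In case (b) the crossing lies in $\mathcal X$. Otherwise every scenario, except at most one with zero residual, would have a violated face, which would give $m\le r+1$.

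Split $V=V_++V_-$ according to the sign of the violated slope. Repeat the proof of Lemma 2, now counting one basis of each type. This gives $\kappa\{V_+\le a,\ V_-\le b\}=2ab$ for $a+b<\bar\epsilon(\mathbb P)$. Hence

$$
\mathbb P^m\{V(x^\star(S))\le\epsilon\}
=\frac{m!}{i!\,j!\,(m-r-2)!}\iint_{\substack{a,b\ge0\\a+b\le\epsilon}}a^ib^j(1-a-b)^{m-r-2}\,\mathrm da\,\mathrm db
=1-\Phi_r(\epsilon).\quad∎
$$

The designer can thus decide how to divide the discarded scenarios between the two sides. This is possible because the nonzero slopes form two connected components. For $d\ge3$ they form only one.

### 4.2. Main result

**Theorem 5.** *Let $d\ge3$, let Assumption 1 hold, and let $I$ be as in Definition 3. A removal scheme is exact on $I$ if and only if it is blind.*

Sufficiency is Proposition 3, and necessity is proved in the Appendix. The proof compares two dependences on $\mathbb P$. The law of the decision is a polynomial of degree $m$ in $\mathbb P$, whereas exactness applies to every smooth function of $V$ supported in $I$. Suitable derivatives of order greater than $m$ therefore isolate the behavior of the scheme near a single decision. There they show that exchanging one support scenario for another cannot change the probability of selection. No continuity of the scheme is assumed.

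**Corollary 6.** *Under the hypotheses of Theorem 5, the following hold.*

*(a) Let $0\le r\le m-d$. A scheme attains equality in (2) for all $\epsilon\in I$ and all $\mathbb P\in\mathcal P_I$ if and only if it has the same function $w$ as $U_r$, almost everywhere.*

*(b) Let a scheme be exact on $I$, and let $\mathbb P$ have any density. Given that the scheme does not fail and that $V(x^\star(S))=v$, its decision has the conditional law $\kappa(\,\cdot\mid V=v)$. This law depends neither on the scheme nor on $m$.*

**Proof.** In both parts the scheme is blind by Theorem 5. The polynomial $1-\Phi_k$ vanishes to order exactly $k+d$ at zero. These polynomials are therefore linearly independent on $I$, so (4) determines the weights. This proves (a). Part (b) holds because the density in (3) is a function of $V$ alone. ∎

By part (b), an exact scheme can use a large sample to concentrate its violation probability near a target. It cannot use the sample to choose well among the decisions that have this violation probability.

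## 5. Consequences and examples

### 5.1. Comparison with existing removal schemes

Write $r=q_1d+q_2$ with $0\le q_2<d$. The scheme of Romao et al. (2023) removes $q_1$ successive support sets, followed by the $q_2$ members of the next support set that have the smallest labels. Let $\lceil r\rceil_d=d\lceil r/d\rceil$.

**Corollary 7.** *Consider the two-sided case with $d\ge3$, and any $I$ as in Definition 3.*

*(a) A deterministic scheme that ignores the order of the scenarios, never fails, and is exact on $I$ almost surely returns the solution without discarding.*

*(b) Let $m\ge\lceil r\rceil_d+d$. For $r\ge2$, the scheme of Romao et al. (2023) is not exact on $I$, whatever the labeling. For $r=1$, with labels given by the sampling order, it attains equality in (2).*

**Proof.** (a) The scheme is blind with weights in $\{0,1\}$. For $1\le k\le m-d$ there are $N_k\ge2$ bases of level $k$, so $c_k=0$.

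(b) Take a basis and replace each of its scenarios by $\lceil r/d\rceil+1$ close translates in $y$. Let all other scenarios be strictly satisfied at the vertices so formed. On this sample, and on all nearby ones, the final solution violates every discarded scenario. If the scheme were blind, it would therefore have $c_r>0$.

For almost every unordered sample it would then return each of the $N_r$ bases of level $r$ with positive probability. However, it has at most $\binom d{q_2}$ possible outputs, and $\binom d{q_2}\le N_{q_2}\le N_r$. For $r\ge2$ at least one of these inequalities is strict, a contradiction.

For $r=1$, a random ordering makes the discarded support scenario uniform. The scheme then has the same function $w$ as $U_1$. ∎

Part (a) covers optimal removal, greedy removal and removal by the largest multiplier, when ties are broken independently of the order. Part (b) includes the cascade of Romao et al. (2022).

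### 5.2. The cost of attaining the bound

For $d\ge3$, Corollary 6(a) shows that every scheme attaining (2) throughout $I$ and $\mathcal P_I$ has the same decision law as $U_r$. The next result shows that, for regular densities, this decision does not settle as the sample grows.

**Proposition 8.** *Let $\mathbb P$ have a continuous positive density, and let the conditional density of $y$ given $u$ be bounded. Apply $U_r$ with $m\to\infty$ and $r/m\to\epsilon\in(0,1)$. For every $\bar x\in\mathcal X$ with $V(\bar x)=\epsilon$ and every neighborhood $A$ of $\bar x$,*

$$
\liminf_{m\to\infty}\mathbb P^m\{x^\star(S)\in A\}>0 .
$$

**Proof.** On $\mathcal X$, the function $V$ is continuous, and it is strictly decreasing and $L$-Lipschitz in $t$ for some $L$. Choose a compact box $\Theta\times[t_1,t_2]\subset A\cap\mathcal X$ around $\bar x$ and $\eta>0$ such that $V(\theta,t_1)\ge\epsilon+\eta$ and $V(\theta,t_2)\le\epsilon-\eta$ for $\theta\in\Theta$.

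Consider the bases whose faces all have $\sigma=1$ and $\|u_i\|\le1$, and substitute $y_i=u_i^\top\theta+t$. This shows that $\kappa$ is at least a constant $\kappa_0>0$ times Lebesgue measure on the box. In (3) we have $q(v)=-\Phi_r'(v)/(dv^{d-1})\ge-\Phi_r'(v)/d$. Therefore

$$
\mathbb P^m\{x^\star(S)\in A\}\ge\frac{\kappa_0\operatorname{vol}(\Theta)}{dL}\bigl(\Phi_r(\epsilon-\eta)-\Phi_r(\epsilon+\eta)\bigr),
$$

and the last factor tends to one. ∎

For example, let $(u,y)$ be standard Gaussian in the two-sided case, and let $t_\epsilon$ be the optimal chance-constrained cost. The decisions with $V=\epsilon$ are those with $t=t_\epsilon\sqrt{1+\|\theta\|^2}$. The cost of $U_r$ thus exceeds any fixed multiple of the optimum with a probability that stays bounded away from zero as $m\to\infty$.

## 6. Conclusion

We have classified the removal schemes whose violation probability is distribution-free over all densities, for one-sided and two-sided linear min–max programs with at least three variables. They are the blind schemes, and they all share the relation between cost and risk of the program without discarding. A scheme that improves this relation and satisfies (2) must therefore be strictly conservative for some distribution.

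The proof uses the freedom to perturb the density anywhere. Narrower models, including two-sided regression with a constant regressor, are not covered. A classification of exact decision rules that do not arise from removal also remains open.

## Appendix. Proof of Theorem 5

Assume that the scheme is exact on $I$, and put $M=m-d$. We first derive a local identity (Step 1). It shows that $w(B;Y)$ depends on $B$ only through the position of $x_B$ relative to $Y$ (Step 2), and that its jump across a face does not depend on the face (Step 3). We then average over $Y$ and identify the result (Steps 4 and 5).

Call a distribution *regular* if it has a bounded, compactly supported density. For a finite signed measure $\xi$, write $V_\xi(x)=\xi\{\delta:f(\theta,\delta)>t\}$. We use the classical completeness argument for symmetric statistics (Halmos, 1946) in the following form.

**Lemma 9.** *Let $A\subset\Delta$ be open, let $h$ be a bounded, measurable, symmetric function on $A^k$, and let $Q_0$ be a regular distribution on $A$. Suppose that, for every regular $Q'$ on $A$,*

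$$
\int h\;\mathrm d\bigl((1-\alpha)Q_0+\alpha Q'\bigr)^k=0
$$

*for all sufficiently small $\alpha\ge0$. Then $h=0$ almost everywhere.*

**Proof.** The integral is a polynomial in $\alpha$, so it also vanishes at $\alpha=1$. Taking $Q'$ to be a mixture and comparing coefficients gives $\int h\,\mathrm dQ_1\cdots\mathrm dQ_k=0$ for all regular $Q_1,\dots,Q_k$ on $A$. Hence $h$ integrates to zero over every product of boxes in $A$. ∎

For an open ball $O$ with closure $\bar O\subset\mathcal X$, let $\Delta_O$ be the open set of scenarios none of whose faces meets $\bar O$. If $Q$ is a distribution on $\Delta_O$, then $V_Q$ is constant on $O$.

There are regular distributions $Q^+$ and $Q^-$ on $\Delta_O$ for which this constant is $1$ and $0$, respectively, and $u$ has a symmetric law. Indeed, take $u$ uniform on a small centered ball. Take $y$ large for $Q^+$. For $Q^-$, take $y$ very negative in case (a) and close to zero in case (b).

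For $v\in\operatorname{int}I$, put $Q_v=vQ^++(1-v)Q^-$. Then $Q_v\in\mathcal P_I$, and $V_{Q_v}=v$ on $O$. Note also that mixing a member of $\mathcal P_I$ with a sufficiently small amount of any regular distribution leaves it in $\mathcal P_I$.

### Step 1: A local identity

*Differentiating the exactness condition.* Let $\phi$ be smooth, with compact support in $\operatorname{int}I$. For a finite signed measure $P$ with a density, define

$$
F(P)=\int\sum_{B\subset S}w(B;S\setminus B)\,\phi\bigl(V_P(x_B)\bigr)\,\mathrm dP^m(S),
$$

where the sum is over bases. For a probability distribution, $F(P)$ is the expectation of $\phi(V(x^\star(S)))$. Hence $F$ is constant on $\mathcal P_I$. Moreover, $F$ is smooth on every finite-dimensional space of such measures.

Let $Q\in\mathcal P_I$. For any finite list of regular distributions $\mu_l$, the function $F(Q+\sum_l\alpha_l(\mu_l-Q))$ is constant for small $\alpha_l\ge0$. All its derivatives at zero therefore vanish.

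Consequently, if each of $\xi_0,\dots,\xi_{K-1}$ is a difference of two regular distributions, the mixed derivative of $F$ at $Q$ in these $K$ directions is zero. By Leibniz's rule and the symmetry of the integrand,

$$
\sum_{|J|\le m}\frac{m!}{(m-|J|)!}\int\sum_{B\subset S}w(B;S\setminus B)\,\phi^{(K-|J|)}\bigl(V_Q(x_B)\bigr)\prod_{i\notin J}V_{\xi_i}(x_B)\;\mathrm d\bigl(\xi_J\otimes Q^{m-|J|}\bigr)(S)=0.\tag{A.1}
$$

Here $J\subset\{0,\dots,K-1\}$ and $\xi_J=\bigotimes_{i\in J}\xi_i$. In the term indexed by $J$, the sample contains one scenario for each $i\in J$, and its other scenarios come from $Q$.

*Localizing directions.* The next lemma supplies directions that confine (A.1) to a ball.

**Lemma 10.** *Let $O$ be an open ball centered at $x^0$, with $\bar O\subset\mathcal X$. There are differences of regular distributions $\zeta_1,\dots,\zeta_{2d-1}$ and a smaller concentric ball $O'$ such that:*

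*(i) if $x\in\mathcal X$ and $V_{\zeta_l}(x)\ne0$ for all $l$, then $x\in O$;*

*(ii) $V_{\zeta_l}=1$ on $O'$, and no scenario in the support of $\zeta_l$ has a face meeting $O'$.*

**Proof.** Write $x^0=(\theta^0,t^0)$. Choose $2d-1$ small closed balls in $\mathbb R^n$ such that any $d$ points from distinct balls are affinely independent. Let $u$ be uniform on the $l$th ball, and let $h$ be independent and uniform on $[\eta,2\eta]$. Define $\zeta_l$ as the law of $(u,\,u^\top\theta^0+t^0+h)$ minus the law of $(u,\,u^\top\theta^0+t^0-h)$.

For small $\eta$, the point $x^0$ violates the first scenario and satisfies the second, both with a uniform margin. This gives (ii).

If $V_{\zeta_l}(x)\neq0$, then for some $u$ and $h$ the point $x$ violates exactly one of these two scenarios. A scenario between them has a face through $x$. Hence, for a permitted sign $\sigma$,

$$
|u^\top(\theta-\theta^0)+\sigma t-t^0|\le2\eta .
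$$

Suppose this holds for all $l$. Then $d$ of the indices share the same sign $\sigma$. Affine independence and compactness give $\|(\theta,\sigma t)-x^0\|\le L\eta$, with $L$ independent of $\eta$. For small $\eta$, the sign $\sigma=-1$ is impossible in case (b), since $t>0$ and $t^0>0$. Thus $\|x-x^0\|\le L\eta$, and (i) follows. ∎

*Exchanging one support scenario.* Slopes are in *general position* if any $n$ of them are linearly independent and any $n+1$ are affinely independent. A *pivot* at $x^0\in\mathcal X$ is a tuple $D=(p_0,\dots,p_d)$ of faces through $x^0$ such that:

- their slopes are in general position;
- after deleting either $p_0$ or $p_1$, the convex hull of the remaining slopes contains the origin.

The convex combinations of all $d+1$ slopes that equal zero form a segment. Its endpoints are the combinations omitting $p_0$ and $p_1$. Therefore no other deletion leaves the origin in the convex hull.

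Fix a pivot $D$ and a ball $O$ centered at $x^0$, with $\bar O\subset\mathcal X$. In case (b), take $O$ small enough that the other faces of the scenarios in $D$ miss $\bar O$. Take $\zeta_l$ and $O'$ from Lemma 10.

Let $D'=(p'_0,\dots,p'_d)$ be close to $D$, and suppose that its faces have no common point. This excludes only a null set of tuples. The faces bound a simplex, whose barycentric coordinates have the form

$$
\beta_i=\rho_i\,\ell_{p'_i},\qquad\rho_i\ne0,\qquad\sum_{i=0}^d\beta_i=1 .
$$

Put $s_i=\operatorname{sign}\rho_i$. The vector $(\rho_i)$ is an affine dependence among the slopes. Such a dependence is unique up to scale, so it is proportional to the difference of the convex combinations that represent zero and omit $p'_0$ and $p'_1$. Hence

$$
s_0=-s_1.\tag{A.2}
$$

As $D'\to D$, the simplex shrinks to $x^0$. Thus, for $D'$ in a small enough neighborhood $\mathcal U$ of $D$,

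$$
|\beta_i(x)|\le3\text{ for at least }d\text{ indices }i\quad\Longrightarrow\quad x\in O'.\tag{A.3}
$$

For $e\in\{0,1\}$, translate $p'_i$ in $y$ so that its hyperplane becomes $\{\beta_i=2e\}$. These translates also tend to $p_i$ as $D'\to D$. Let $\mu_i^e$ be any regular distribution on a small neighborhood of the translated scenario, each of its scenarios being equipped with the sign of $p'_i$.

Put $\tau=1/(d+2)$. By taking $\mathcal U$ and then these neighborhoods small enough, we ensure the following.

- Each face $p$ drawn from $\mu_i^e$ satisfies $|\rho_i\ell_p-(\beta_i-2e)|<\tau$ on $O$. In case (b), the other face of its scenario misses $\bar O$.
- If one such face is chosen for each index other than $i$, the chosen faces meet in $O'$. The convex hull of their slopes contains the origin exactly when $i\in\{0,1\}$.

Set $\xi_i=\mu_i^0-\mu_i^1$ for $0\le i\le d$. On $O$ we have

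$$
V_{\xi_i}=s_i\ \text{ if }\ \tau\le\beta_i\le2-\tau,\qquad
V_{\xi_i}=0\ \text{ if }\ \beta_i\notin(-\tau,\,2+\tau).\tag{A.4}
$$

Complete the list of directions with $m+1$ copies of each $\zeta_l$.

*Reducing the identity.* Fix $v\in\operatorname{int}I$. Take $Q=(1-\alpha)Q_v+\alpha Q'$, with $Q'$ regular on $\Delta_O$ and $\alpha$ small. Then $Q\in\mathcal P_I$, and $V_Q$ has a constant value $v'\in\operatorname{int}I$ on $O$.

Since $|J|\le m$, each term of (A.1) contains every $V_{\zeta_l}(x_B)$ as a factor. By Lemma 10(i), only vertices $x_B\in O$ contribute. For these, $V_Q(x_B)=v'$, and $B$ contains no scenario drawn from $Q$.

Fix $j\in\{d,d+1\}$ with $j\le m$, and choose $\phi(z)=(z-v')^{K-j}$ near $v'$. Only the terms with $|J|=j$ remain.

Consider a nonzero contribution to one of them. At most one index in $J$ has its scenario outside $B$. Every other index $i\le d$ either has its face through $x_B$ or satisfies $V_{\xi_i}(x_B)\ne0$. In both cases $|\beta_i(x_B)|\le3$, so $x_B\in O'$ by (A.3). By Lemma 10(ii), $B$ contains no scenario drawn from any $\zeta_l$, and all factors $V_{\zeta_l}(x_B)$ equal one. We obtain

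$$
\sum_{|J|=j}\int\sum_Bw(B;S\setminus B)\prod_{i\le d,\ i\notin J}V_{\xi_i}(x_B)\;\mathrm d\bigl(\xi_J\otimes Q^{m-j}\bigr)=0,\tag{A.5}
$$

where $B$ now ranges only over the bases with index set $\{0,\dots,d\}\setminus\{i\}$, for $i=0,1$.

Such a basis is drawn from $\bigotimes_{l\ne i}\mu_l^{e_l}$ for some $e\in\{0,1\}^d$, and it enters with sign $(-1)^{|e|}$, where $|e|=\sum_l e_l$. At its vertex, $|\beta_i-(1-2|e|)|<d\tau$. Therefore

$$
\tau<\beta_i(x_B)<2-\tau\ \text{ if }e=0,\qquad\beta_i(x_B)<-\tau\ \text{ if }e\ne0.\tag{A.6}
$$

### Step 2: The selection probability is constant on cells

Take $j=d$ in (A.5). By (A.4) and (A.6), only $e=0$ contributes. Let $B_i$ denote the basis that omits index $i$. By (A.2),

$$
\int\bigl[w(B_0;Y)-w(B_1;Y)\bigr]\,\mathrm d\mu_0^0\cdots\mathrm d\mu_d^0\,\mathrm dQ^M(Y)=0 .
$$

Apply Lemma 9 in $Y$, and then vary the $\mu_i^0$. The bracket vanishes for almost all tuples near $D'$ and almost all $Y\in\Delta_O^M$. Countably many of these neighborhoods cover almost all of $\mathcal U$, so

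$$
w(B_0;Y)=w(B_1;Y)\quad\text{almost everywhere on }\mathcal U\times\Delta_O^M.\tag{A.7}
$$

The ball $O$ can be arbitrarily small. Thus the open sets $\mathcal U\times\Delta_O^M$ cover all pairs consisting of a pivot and a tuple $Y$ with no face through the point of the pivot. Pass to a countable subcover and apply Fubini's theorem. For almost every $Y$, the equality in (A.7) then holds almost everywhere near *every* pivot whose point is off the faces of $Y$. Fix such a $Y$.

Let $B$ and $\tilde B$ be bases with the same vertex $x$, off the faces of $Y$, and suppose that their $2d$ slopes $a_l$ are in general position. The extreme points of

$$
\Bigl\{\lambda\in\mathbb R^{2d}:\lambda\ge0,\ \sum_l\lambda_l=1,\ \sum_l\lambda_la_l=0\Bigr\}
$$

correspond to the bases formed from these faces, and its edges correspond to pivots. The graph of a polytope is connected. Applying (A.7) along a path gives $w(B';Y)=w(\tilde B';Y)$ for almost all $(B',\tilde B')$ near $(B,\tilde B)$. Since $B'$ and $\tilde B'$ vary independently, both sides equal one constant almost everywhere.

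Any two bases with vertex $x$ have a common partner $\tilde B$ in general position with each. Hence there is a number $\omega(x;Y)\in[0,1]$ such that $w(\cdot\,;Y)=\omega(x;Y)$ almost everywhere near every basis with vertex $x$. The map $B\mapsto x_B$ is open, so $\omega(\cdot\,;Y)$ is locally constant.

The faces of $Y$ cut $\mathcal X$ into open convex sets, which we call the *cells* of $Y$. We have shown that, for almost every $Y$, the function $\omega(\cdot\,;Y)$ is constant on each cell and

$$
w(B;Y)=\omega(x_B;Y)\quad\text{for almost every basis }B.\tag{A.8}
$$

We may take $\omega$ jointly measurable and symmetric in $Y$. To do so, fix the slopes and signs of one basis. Define $\omega(x;Y)$ as the upper limit of the averages of $w(\cdot\,;Y)$ over a shrinking sequence of balls around the translate of this basis with vertex $x$.

If $M=0$, there is only one cell and the proof is complete. Assume from now on that $M\ge1$.

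### Step 3: All faces produce the same jump

Let $Z\in\Delta^{M-1}$, let $C$ be a cell of $Z$, and let $p=(\delta,\sigma)$ be a face meeting $C$. The part of $C$ that violates $p$ and the part that strictly satisfies $\delta$ are both cells of $(\delta,Z)$. Define the *jump* $\gamma_C(p;Z)$ as the value of $\omega(\cdot\,;\delta,Z)$ on the first minus its value on the second. It is defined for almost all $(\delta,Z)$.

Take $j=d+1$ in (A.5) and substitute (A.8). This is legitimate because all the measures have densities. Let $Z$ denote the scenarios drawn from $Q$, and let $C$ be its cell containing $O$. There are two kinds of terms.

*Terms in which $J$ consists of $\{0,\dots,d\}\setminus\{i\}$ and one copy of some $\zeta_l$.* As in Step 2, only $e=0$ contributes, with factor $s_i$. If $\delta$ is the scenario drawn from $\zeta_l$, then $O'$ lies in a single cell of $(\delta,Z)$. The terms for $i=0$ and $i=1$ therefore cancel by (A.2).

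*The term $J=\{0,\dots,d\}$.* Fix $i\in\{0,1\}$, and let $p$ be the face with index $i$. We sum $\omega$ over the vertices of the bases omitting $i$, with signs $(-1)^{|e|}$.

- If $p$ is drawn from $\mu_i^1$, then (A.6) places all these vertices on the same side of $p$. The signed sum is zero.
- If $p$ is drawn from $\mu_i^0$, the vertex with $e=0$ lies on the side where $\ell_p$ has sign $s_i$. All other vertices lie on the opposite side, and their signs add up to $-1$. The signed sum is $s_i\gamma_C(p;Z)$.

Thus (A.5) becomes

$$
\int\bigl[\gamma_C(p;Z)-\gamma_C(\tilde p;Z)\bigr]\,\mathrm d\mu_0^0(p)\,\mathrm d\mu_1^0(\tilde p)\,\mathrm dQ^{M-1}(Z)=0 .
$$

Apply Lemma 9 and vary $\mu_0^0$ and $\mu_1^0$. Then take a countable subcover, as in Step 2. For almost every $Z$, every cell $C$ of $Z$ and every pivot $(p_0,\dots,p_d)$ at a point of $C$, we obtain

$$
\gamma_C(p;Z)=\gamma_C(\tilde p;Z)\quad\text{for almost all }(p,\tilde p)\text{ near }(p_0,p_1).\tag{A.9}
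$$

Every face $p_0$ that meets $C$ and has nonzero slope belongs to such a pivot. Indeed, complete it to a basis at a point of $C$, and give $p_1$ a generic slope close to that of $p_0$. In case (b), the face $p_1$ may have either sign. By (A.9), the function $\gamma_C(\cdot\,;Z)$ is almost everywhere constant near $p_0$.

For each sign $\sigma$, the faces of nonzero slope that meet $C$ form an open set, which is a continuous image of $C\times(\mathbb R^n\setminus\{0\})$. **This set is connected because $n=d-1\ge2$.** The jump is therefore almost everywhere constant on it. In case (b), (A.9) also equates the constants for the two signs. We conclude that, for almost every $Z$ and each of its cells $C$, there is a number $\gamma_C(Z)$ such that

$$
\gamma_C(p;Z)=\gamma_C(Z)\quad\text{for almost every face }p\text{ meeting }C.\tag{A.10}
$$

### Step 4: The average selection probability depends only on the risk

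Let $P$ be regular, with $\|u\|\le L$ on its support, and define

$$
\Omega_P(x)=\int\omega(x;Y)\,\mathrm dP^M(Y).
$$

For $x,x'\in\mathcal X$, let $E$ be the set of scenarios with a face meeting the segment $[x,x']$. Regularity gives $P(E)\le L_1\|x-x'\|$ for some constant $L_1$. If $Y$ has no member in $E$, then $\omega(x;Y)=\omega(x';Y)$ almost surely. Hence $\Omega_P$ is continuous, and so is $V_P$.

Suppose now that $V_P(x)=V_P(x')$. In case (b), suppose also that $L\|x-x'\|<2\min(t,t')$, so that at most one face of each scenario meets the segment.

Consider the tuples $Y=(\delta,Z)$ in which $\delta$ is the only member of $E$. The segment then lies in one cell $C$ of $Z$. By (A.10), almost surely,

$$
\omega(x';\delta,Z)-\omega(x;\delta,Z)=\gamma_C(Z)\bigl(\mathbf 1\{x'\text{ violates }\delta\}-\mathbf 1\{x\text{ violates }\delta\}\bigr).
$$

For fixed $Z$, the integral of this expression over $\delta\in E$ is $\gamma_C(Z)(V_P(x')-V_P(x))=0$. Only tuples with at least two members in $E$ remain. Hence

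$$
|\Omega_P(x')-\Omega_P(x)|\le M^2L_1^2\,\|x-x'\|^2.\tag{A.11}
$$

For $0<v<1$, any two points of $\{V_P=v\}$ are joined by a rectifiable path within that set. Indeed, the quantile $t_v(\theta)=\min\{t:V_P(\theta,t)\le v\}$ is $L$-Lipschitz, and it is positive in case (b). Its graph lies in the level set, and every point of the level set is joined to this graph by a vertical segment in the level set.

Divide such a path into $N$ arcs of equal length, apply (A.11) to their endpoints, and let $N\to\infty$. This shows that $\Omega_P$ is constant on the level set. Thus

$$
\Omega_P(x)=\psi_P\bigl(V_P(x)\bigr)\quad\text{whenever }0<V_P(x)<1,\tag{A.12}
$$

for some function $\psi_P$ on $(0,1)$. This function is continuous, because along a vertical line $\Omega_P$ is continuous and $V_P$ is continuous and monotone.

### Step 5: Identifying the weights

Let $P\in\mathcal P_I$. By (A.8), (A.12) and Lemma 2,

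$$
F(P)=\binom md\int_I\phi(v)\,\psi_P(v)\,d\,v^{d-1}\,\mathrm dv .
$$

For every $\phi$, the left-hand side is independent of $P$. Hence all the $\psi_P$, for $P\in\mathcal P_I$, agree on $\operatorname{int}I$ with a single function $\psi$.

Fix $x\in\mathcal X$, and take the distributions $Q_v$ associated with a small ball around $x$. Then $\psi(v)=\Omega_{Q_v}(x)$ is a polynomial in $v$ of degree at most $M$. Write it as

$$
\psi(v)=\sum_{k=0}^Mc_k\binom Mkv^k(1-v)^{M-k}.
$$

The coefficients $c_k$ do not depend on $x$, because $\psi$ does not.

Let $k(x,Y)$ be the number of scenarios in $Y$ that $x$ violates. Take $P=(1-\alpha)Q_v+\alpha Q'$, with $Q'$ any regular distribution on $\Delta$. For small $\alpha$ we have $P\in\mathcal P_I$ and $V_P(x)\in\operatorname{int}I$. Therefore

$$
\int\bigl[\omega(x;Y)-c_{k(x,Y)}\bigr]\,\mathrm dP^M(Y)=\psi\bigl(V_P(x)\bigr)-\psi\bigl(V_P(x)\bigr)=0 .
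$$

Lemma 9 gives $\omega(x;Y)=c_{k(x,Y)}$ for almost every $Y$. This holds for every $x\in\mathcal X$. By Fubini's theorem and (A.8),

$$
w(B;Y)=c_{k(x_B,Y)}
$$

for almost all $(B,Y)$ such that $B$ is a basis. The scheme is therefore blind. ∎
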